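# A Critical Interaction Strength for Saddle Point Optimization with Approximate Minimization Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle-based saddle point optimization moves each variable a fraction $\eta$ of the way toward an approximate best response. On quadratic problems, the admissible $\eta$ is determined by one number, the interaction strength $\rho$. We ask whether a bound on $\rho$ at every point also determines a safe learning rate for a general strongly convex–concave function on $\mathbb R^m\times\mathbb R^n$. For $m,n\ge2$, and for $m=n=1$, the answer changes exactly at $\rho=1/\sqrt{m+n-1}$. Below this value, one learning rate gives global linear convergence on the whole class, however much the Hessian varies. Above it, every $\eta\in(0,1)$ produces a periodic orbit on some member of the class, even with exact oracles.

## 1 Introduction

Design under uncertainty often leads to a problem $\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^n}f(x,y)$ for which good solvers exist only for one variable at a time. Akimoto, Miyauchi and Maki [1] combine two such solvers. They compute $\tilde x_t\approx\operatorname{argmin}f(\cdot,y_t)$ and $\tilde y_t\approx\operatorname{argmax}f(x_t,\cdot)$ and set

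$$(x_{t+1},y_{t+1})=(x_t,y_t)+\eta\,(\tilde x_t-x_t,\ \tilde y_t-y_t).\tag{1}$$

The difficulty is to choose the learning rate $\eta$.

**Interaction Strength.** For a strongly convex–concave $f$, define

$$\rho(f)=\sup_{x,y}\ \sigma_{\max}\Big(H_{x,x}(x,y)^{-1/2}\,H_{x,y}(x,y)\,(-H_{y,y}(x,y))^{-1/2}\Big).$$

All three blocks of the Hessian are evaluated at the same point. For a quadratic function and exact oracles, (1) converges from every initial point if and only if $\eta<2/(1+\rho(f)^2)$.

For a general $f$, any point can be made the saddle point by adding a linear term. The same inequality then guarantees local convergence, wherever the saddle point is placed. This suggests a local-to-global question:

> Is there a learning rate, depending only on $\rho(f)$ and the dimensions, for which (1) converges globally?

**Related Works.** Hofbauer and Sorin [7] proved that the continuous-time limit of (1) reduces the suboptimality error at the rate $e^{-t}$ on compact convex–concave games. No bound on the interaction is needed there. See [5] for recent work in continuous time.

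The guarantees that we know for a fixed learning rate compare derivatives at different points.

- Theorem 3.3 of [1], which refines [2], uses constants $\alpha_H,\beta_H,\alpha_G,\beta_G$ relating the Hessian everywhere to the Hessian at the saddle point. With exact oracles it requires $\eta<2\alpha_H^2/(\beta_H\beta_G)$.
- Wang and Li [10] prove convergence of alternating best responses when a global bound on $\|H_{x,y}\|$ is at most half the geometric mean of the global convexity and concavity moduli.
- The Frank–Wolfe analysis in [6] also uses global coupling constants.

None of these constants is controlled by $\rho(f)$.

Our question resembles the Markus–Yamabe problem, whose answer also depends on the dimension [4]. Mourrat [8] recently showed that Polyak–Łojasiewicz conditions do not ensure convergence of gradient descent-ascent. These results concern other dynamics and other hypotheses.

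**Contributions.** We show that there is a sharp transition at

$$\rho=\frac1{\sqrt{m+n-1}}.$$

Below it, Theorem 3.1 gives global linear convergence with approximate oracles and removes the four Hessian conditions of [1]. Above it, Theorem 3.2 rules out every learning rate in $(0,1)$. The only exception is the case in which exactly one variable is scalar. There we locate the transition between $(m+n-1)^{-1/2}$ and $(m+n-2)^{-1/2}$.

**Notation.** Put $d=m+n$ and $s_+=\max(s,0)$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. For an origin-symmetric convex body $U$, the norm with unit ball $U$ is $\|\cdot\|_U$. The *mirror* of a statement is obtained by exchanging $x$ with $y$ and $f$ with $-f$.

## 2 Saddle Point Optimization

### 2.1 Suboptimality Error

A function $f\in C^2(\mathbb R^m\times\mathbb R^n)$ is *strongly convex–concave* if $H_{x,x}\succeq\mu I$ and $-H_{y,y}\succeq\mu I$ everywhere, for some $\mu>0$. It has a unique saddle point, and we normalize its value there to zero. Then

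$$F(x)=\max_{y'}f(x,y')\ge0,\qquad E(y)=-\min_{x'}f(x',y)\ge0,$$

and the *suboptimality error* is $G(x,y)=F(x)+E(y)$.

### 2.2 Approximate Minimization Oracle

We use Assumption 3.2 of [1]. Oracles of *precision* $\epsilon\in[0,1)$, called at $(x,y)$, return points $a$ and $b$ with

$$f(a,y)+E(y)\le\epsilon\,(f(x,y)+E(y)),\qquad F(x)-f(x,b)\le\epsilon\,(F(x)-f(x,y)).$$

In particular,

$$f(a,y)\le f(x,y)\le f(x,b),\qquad f(x,b)-f(a,y)\ge(1-\epsilon)G(x,y).\tag{2}$$

### 2.3 Functions of Bounded Interaction

For $\rho>0$, let $\mathcal F_\rho(m,n)$ be the class of strongly convex–concave functions with $\rho(f)\le\rho$. Equivalently, at every point,

$$(u^{\mathrm T}H_{x,y}v)^2\le\rho^2\,(u^{\mathrm T}H_{x,x}u)\,(-v^{\mathrm T}H_{y,y}v)\quad\text{for all }u,v.\tag{3}$$

In the notation of [1], this reads $G_{x,x}\preceq(1+\rho^2)H_{x,x}$. By the Cauchy–Schwarz inequality, (3) is preserved under sums of convex–concave functions.

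If the coupling is bilinear, the prediction from quadratic functions holds up to a factor of two. We record this for comparison. The proof is a standard conditional-gradient argument (cf. [3, 7]). All proofs are in Appendix A.

**Proposition 2.1.** *Let $f(x,y)=g(x)+x^{\mathrm T}Ay-h(y)$ belong to $\mathcal F_\rho(m,n)$. With exact oracles and $0<\eta\le1/(1+\rho^2)$, we have $G(x_{t+1},y_{t+1})\le(1-\eta)G(x_t,y_t)$.*

## 3 Oracle-based Optimization under Bounded Interaction

### 3.1 The Critical Interaction Strength

**Theorem 3.1.** *Let $\rho^2<1/(m+n-1)$. There are $\eta_0,c>0$, depending only on $\rho$ and $m+n$, with the following property. Let $f\in\mathcal F_\rho(m,n)$ and $0<\eta\le\eta_0$, and let the oracles have precision $\epsilon\le\eta_0$. Then every trajectory of (1) satisfies*

$$G(x_t,y_t)\le C_f\,e^{-c\eta t}\qquad(t\ge0),$$

*where $C_f$ may depend on $f$, $\rho$, $\eta$ and the initial point.*

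**Theorem 3.2.** *Let $d_0=m+n$, unless $\min(m,n)=1<\max(m,n)$, in which case let $d_0=m+n-1$. Suppose that $\rho^2>1/(d_0-1)$. For every $\eta\in(0,1)$ there is an $f\in\mathcal F_\rho(m,n)$ with bounded Hessian on which (1), with exact oracles, has a nonconstant periodic orbit.*

**Linear Convergence.** In Theorem 3.1, the learning rate, the required precision and the convergence rate are uniform over the class. For example, the theorem covers

$$f(x,y)=x^2+x^4-y^2-y^4+\gamma\,\frac{x^4y^4}{1+x^4+y^4}$$

for small $\gamma\ne0$. The second derivatives $\partial_{xx},\partial_{xy},\partial_{yy}$ of the fraction are $O(x^2)$, $O(|xy|)$ and $O(y^2)$, so $\rho(f)=O(|\gamma|)$. All three blocks of the Hessian are unbounded, so the global theorems of [1, 10] do not apply.

**Failure of Local Tuning.** Take $m=50$ and $n=20$, the dimensions of the benchmarks in [1], and $\rho=0.13$. Every local quadratic model is stable for $\eta<1.96$. Nevertheless, no $\eta\in(0,1)$ is safe on $\mathcal F_\rho$. The counterexamples satisfy all four conditions of [1, Theorem 3.3], with constants that depend on $\eta$. Hence those conditions cannot be replaced by their pointwise counterparts.

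### 3.2 Growth of the Error and Volume

Call a $C^2$ function $g(s,t)$ of two real variables *admissible* if $g_{ss}\ge0\ge g_{tt}$ and $g_{st}^2\le\rho^2g_{ss}|g_{tt}|$. For $f\in\mathcal F_\rho$, both $f(x+su,y+tv)$ and $-f(x+tu,y+sv)$ are admissible.

Concavity alone permits linear growth in $t$. The first lemma shows that bounded interaction lowers the exponent.

**Lemma 3.3.** *Let $\rho^2/(1+\rho^2)<\beta<1$ and $0<\bar s<1$. Let $g$ be admissible on $[0,1]\times[0,\infty)$, with $|g|\le1$ on $[0,1]^2$ and $g(0,t)\le t^\beta$ for $t\ge1$. Then*

$$g(s,t)\le C(\rho,\beta,\bar s)\,t^\beta\qquad(0\le s\le\bar s,\ t\ge1).$$

The second lemma takes the place of an upper bound on the Hessian. It compares transversal slopes along a segment on which the function is almost constant. Write $\Delta(s,t)=(g(s,t)-g(0,t))/s$.

**Lemma 3.4.** *For $B\ge1$ and $0<\xi<1/2$ there is $\kappa=\kappa(\rho,B,\xi)\in(0,\xi]$ with the following property. If $g$ is admissible on $[0,1]^2$, with $|g_s|\le B$ and $|g(0,t)-g(0,0)|\le\kappa^2$ throughout, then*

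$$\Delta(s_1,t_1)\le\Delta(1,t_0)+\xi\qquad(0<s_1\le\kappa,\ \ 0\le t_1\le1,\ \ \xi\le t_0\le1-\xi).$$

**Origin of the Threshold.** The following informal account guides both proofs. We track a region around the iterate on which $f$ is controlled.

- While the oracle outputs stay near the iterate, the error decays like $e^{-\eta t}$. The volume of the region may decay like $e^{-d\eta t}$.
- A long jump can enlarge the region by a factor $\lambda$. By Lemma 3.3, it enlarges the error by at most about $\lambda^\beta$.

Thus $\text{error}/\text{volume}^{\beta}$ should decrease when $d\beta<1$. With $\beta=\rho^2/(1+\rho^2)$, this is the condition $\rho^2<1/(d-1)$. The use of volume to measure progress is borrowed from the ellipsoid method.

The counterexample realizes both effects. All coordinates decay to a small scale $\theta$ and are then restored one after another. Each restoration multiplies the error by about $\theta^{-\beta}$. Forgetting by exponential averaging also drives the counterexample to Adam in [9], although that construction is different.

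## 4 Conclusion

A pointwise bound on the interaction determines a safe learning rate for (1) below a critical value, and determines none in $(0,1)$ above it. That value is $(m+n-1)^{-1/2}$ when $m,n\ge2$ or $m=n=1$. By Proposition 2.1, the transition is caused by nonlinear coupling.

We have not decided what happens at the critical value itself, or found its exact position when only one variable is scalar. The constants $\eta_0$ and $c$ obtained from the proof are too conservative for practical use. Our results also concern fixed learning rates. Whether the adaptation mechanism of [1] always escapes the cycles of Theorem 3.2 remains open.

## A Proofs

### A.1 Proof of Proposition 2.1

Let $a=x+u$ and $b$ be the exact responses, and write $F=g+\phi$. Then $\nabla\phi(x)=Ab$ and $\nabla^2\phi(x)=A\nabla^2h(b)^{-1}A^{\mathrm T}$.

Put $q=\inf_{x'}u^{\mathrm T}\nabla^2g(x')u$. Since (3) holds at all pairs of points, $u^{\mathrm T}\nabla^2\phi\,u\le\rho^2q$ everywhere. Therefore

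$$F(x+\eta u)\le(1-\eta)F(x)+\eta f(a,b)-\tfrac12\eta(1-\eta-\eta\rho^2)q.$$

The last term is nonpositive. Adding the mirror inequality cancels $f(a,b)$. ∎

### A.2 Proof of Lemma 3.3

Choose an integer $k\ge1$ so large that the number $p\in(0,1)$ defined by $p/(1-p)=\rho^2(k+1)/k$ is less than $\beta$. Put

$$B=\frac{k+1}{(1-\bar s)(\beta-p)},$$

and choose $h\le1/(4B)$ such that $\bar s/h$ is a positive integer. For $T\ge1$, let

$$A(s)=\max\Big\{1,\ \max_{1\le t\le T}t^{-\beta}g(s,t)\Big\}.$$

This function is convex and $A(0)=1$. Since $T$ is arbitrary, it suffices to prove

$$A(s_0)\le2A(s_0-h)+18B\qquad(s_0=h,2h,\dots,\bar s).\tag{4}$$

We may assume that $A:=A(s_0)>A(s_0-h)$. Let $g_0(t)=g(s_0,t)$, and choose $t_1\in[1,T]$ with $g_0(t_1)=At_1^\beta$. On $[1,t_1]$, concavity gives $-1\le g_0(t)\le At^\beta$. Define

$$\tilde g(\sigma,t)=g(s_0+(1-s_0)\sigma,t),\qquad P(t)=\tilde g_\sigma(0,t),\qquad I(t)=\int_0^1k(1-\sigma)^{k-1}\tilde g(\sigma,t)\,d\sigma.$$

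Convexity on $[0,s_0]$ gives $P(t)\ge-2t^\beta/h$ on $[1,t_1]$.

For every real $w$, admissibility implies

$$2wt\,\tilde g_{\sigma t}\le\rho^2w^2\tilde g_{\sigma\sigma}-t^2\tilde g_{tt}.$$

Take $w=(1-p)(1-\sigma)/k$ and integrate against $k(1-\sigma)^{k-1}$. Integration by parts gives

$$\int_0^1(1-\sigma)^k\tilde g_\sigma\,d\sigma=I-g_0,\qquad\int_0^1(1-\sigma)^{k+1}\tilde g_{\sigma\sigma}\,d\sigma=(k+1)(I-g_0)-P.$$

We obtain

$$t^2I''+2(1-p)t(I-g_0)'-p(1-p)(I-g_0)\le-\frac{p(1-p)}{k+1}P\le\frac{t^\beta}h.$$

For $Z=tI'-pI-2(1-p)g_0$, this becomes

$$tZ'+(1-p)Z\le t^\beta/h-(1-p)(2-p)g_0\le3t^\beta/h.$$

The function $I$ is concave and $|I|\le1$ on $[0,1]$. Hence $I'(1)\le2$ and $Z(1)\le5$. Integrating $(t^{1-p}Z)'$ yields $Z\le8t^\beta/h$, so that $tI'-pI\le(2A+8/h)t^\beta$. Integrating $(t^{-p}I)'$ now yields

$$I(t_1)\le\frac{2A+9/h}{\beta-p}\,t_1^\beta.$$

On the other hand, convexity gives

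$$I(t_1)\ge g_0(t_1)+\frac{P(t_1)}{k+1}\ge\frac{(1-\bar s)(A-A(s_0-h))}{(k+1)h}\,t_1^\beta.$$

Thus $A-A(s_0-h)\le B(2hA+9)\le A/2+9B$, which is (4). ∎

### A.3 Proof of Lemma 3.4

Assume $g(0,0)=0$. Put $e=\xi/(8B)$, $\mathcal T=[e,1-e]$ and $\kappa=2^{-2M}$, where $M$ is a large integer.

The integral of $g_{ss}$ over the unit square is at most $2B$. Hence some $s\in\{\kappa,2\kappa,\dots,2^{M-1}\kappa\}$ satisfies

$$\iint_Qg_{ss}\le2B/M,\qquad Q=[s,2s]\times\mathcal T.$$

We have $|g|\le3Bs$ on $[0,2s]\times[0,1]$. Concavity therefore gives $|g_t|\le6Bs/e$ on $Q$, and $\iint_Q|g_{tt}|\le12Bs^2/e$. By admissibility and the Cauchy–Schwarz inequality,

$$\iint_Q|g_{st}|\le s\omega,\qquad\omega=\rho B\sqrt{24/(eM)}.$$

So $q(t)=(g(2s,t)-g(s,t))/s$ varies by at most $\omega$ on $\mathcal T$. For $t\in\mathcal T$, convexity gives

$$\Delta(s,t)\le q(t)\le q(t_0)+\omega\le\frac{g(1,t_0)-g(s,t_0)}{1-s}+\omega\le\Delta(1,t_0)+2Bs+\omega.$$

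The concave function $g(s,\cdot)/s$ differs from $\Delta(s,\cdot)$ by at most $\kappa$, and its absolute value is at most $2B$. Its maximum on $[0,1]$ thus exceeds its maximum on $\mathcal T$ by at most $4Be$. Consequently,

$$\Delta(s_1,t_1)\le\Delta(s,t_1)\le\Delta(1,t_0)+2B\,2^{-M}+\omega+2\kappa+\xi/2.$$

The claim follows for large $M$. ∎

### A.4 Estimates for One Step

Fix $\rho^2/(1+\rho^2)<\beta<1/2$, $0<\nu<1/4$ and $0<r\le1\le N$. Equip $\mathbb R^m$ and $\mathbb R^n$ with arbitrary norms and write $\langle w\rangle=1+\|w\|$. Define the truncated errors

$$F_R(x)=\max_{\|y'\|\le R}f(x,y'),\qquad E_R(y)=-\min_{\|x'\|\le R}f(x',y),\qquad G_R=F_R+E_R.$$

Constants in this subsection may depend on $\rho,\beta,\nu,r,N$, but not on $f$ or the norms.

**Lemma A.1.** *Let $f\in\mathcal F_\rho$ and $\|x\|,\|y\|\le N$. Suppose that*

$$f(x+u',y')\le2\langle y'\rangle^\beta,\qquad-f(x',y+v')\le2\langle x'\rangle^\beta\tag{5}$$

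*for all $x',y'$ and all $\|u'\|,\|v'\|\le r$. Let $a=x+u$ and $b=y+v$ be oracle outputs of precision $\epsilon\le1/2$, and put $\lambda=\|u\|+\|v\|$. The following statements and their mirrors hold.*

*(i) There is a constant $C$ such that $f(x+su,y')\le C\langle u\rangle^\beta\langle y'\rangle^\beta$ for all $y'$ and $0\le s\le1-\nu$.*

*(ii) Given $\Lambda,\xi>0$, there is $\gamma>0$ such that $\lambda\le\Lambda$ and $G(x,y)\le\gamma$ imply $f(x+su,y')\le\xi\langle y'\rangle^\beta$ for all $y'$ and $1/4\le s\le1-\nu$.*

*(iii) Given $R\ge2N$ and $\xi>0$, there is $\eta_1>0$ such that $\lambda\le R/2$ and $\eta,\epsilon\le\eta_1$ imply*

$$G_R(x+\eta u,y+\eta v)\le(1-\eta)G_R(x,y)+\eta\xi.$$

*Proof of (i).* Let $0\le s\le1$ and $\|v'\|\le r$. Condition (5) bounds $f(x+su,y\pm v')$ from below by $-C\langle u\rangle^\beta$. By (2) and convexity, $f(x+su,y)\le f(x,y)\le C$. Concavity then gives, after enlarging $C$,

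$$|f(x+su,y+v')|\le C\langle u\rangle^\beta.\tag{6}$$

For $\|v'\|=r$, apply Lemma 3.3 with $\bar s=1-\nu$ to $f(x+su,y+tv')/(C\langle u\rangle^\beta)$. Its hypothesis at $s=0$ follows from (5). Together with (6), this covers every $y'$.

*Proof of (ii).* Take $\gamma\le1$, so that $f(x,\cdot)\le1$. We can then apply Lemma 3.3 as above with an exponent $\beta_0\in(\rho^2/(1+\rho^2),\beta)$. This gives $f(x+su,y')\le C_\Lambda\langle y'\rangle^{\beta_0}$, and proves the claim for $\|y'\|\ge R_1$, with some $R_1=R_1(\Lambda,\xi)$.

For the remaining points, let $\|v'\|\le r/2$ and $g(\sigma,t)=-f(x+tu,y+\sigma v')$. By (6), $g$ is bounded on $[-2,2]\times[0,1]$. Convexity gives $|g_\sigma|\le B(\Lambda)$ on $[0,1]^2$. Moreover, $g(0,\cdot)$ varies by at most $G(x,y)$.

Apply Lemma 3.4 with a tolerance $\xi'\le\nu$, and set $\gamma=\kappa^2$. Since $\Delta(\kappa,0)\ge-G(x,y)/\kappa\ge-\xi'$, we obtain $\Delta(1,s)\ge-2\xi'$. In other words,

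$$f(x+su,y+v')\le f(x+su,y)+2\xi'.$$

Since $f(x+su,y)\le\gamma$, concavity yields

$$f(x+su,y')\le\gamma+2\xi'\max\{1,\,2\|y'-y\|/r\}.$$

For small $\xi'$, this is at most $\xi$ whenever $\|y'\|\le R_1$.

*Proof of (iii).* Here $C$ may also depend on $R$. By (2) and (5), $G(x,y)\le C$.

Suppose that $\|x'\|,\|y'\|\le R$ and $f(x',y)$ is bounded above. Extend the segment from $y'$ to $y$ by length $r$. Condition (5) at its new endpoint and concavity bound $f(x',y')$ from above. Together with the mirror argument, this shows that for each constant $C'$, the function $|f|$ is bounded by a constant on the product of the convex sets

$$\mathcal X=\{x':\|x'\|\le R,\ f(x',y)\le C'\},\qquad\mathcal Y=\{y':\|y'\|\le R,\ f(x,y')\ge-C'\}.$$

Assume $\eta\le r/R$. Put $x^+=x+\eta u$, and let $b'$ attain $F_R(x^+)$. Since $f(x^+,b')\ge f(x^+,y)$, condition (5) gives

$$f(x,b')\ge2f(x^+,b')-f(2x^+-x,b')\ge-C.$$

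Thus we can choose $C'$ so that $\mathcal X$ contains $a$ and the $r$-ball about $x$, and $\mathcal Y$ contains $b$, $b'$ and the $r$-ball about $y$.

Bounded convex functions are Lipschitz in the interior, so $|f(x^+,y')-f(x,y')|\le C\eta$ on $\mathcal Y$. Hence $f(x,b')\ge f(x,b)-C\eta$. The oracle condition and concavity now give

$$F(x)-C(\eta+\epsilon)\le f(x,\cdot)\le F(x)\quad\text{on }[b,b'].\tag{7}$$

Fix $0<e\le r/(2R)$ and put

$$\bar a=x+(1-e)u,\qquad\bar b=y+(1-e)v,\qquad b''=b+e^2(b'-b).$$

The function $g(s,t)=f(x+s(1-e)u,\ b+t(b'-b))$ is bounded for $-r/R\le s\le1/(1-e)$ and $0\le t\le1$. So $|g_s|\le C/e$ on the unit square.

If $\eta$ and $\epsilon$ are small in terms of $e$, then (7) allows us to apply Lemma 3.4. Use tolerance $e^2$, with $t_0=e^2$, $t_1=1$ and $s_1=\eta/(1-e)$. The result is

$$f(x^+,b')-f(x,b')\le\eta\,[f(\bar a,b'')-f(x,b'')+Ce].$$

Furthermore, $\bar b=(1-e)b''+ey''$, where $y''=y-e(1-e)(b'-b)$ lies within distance $r$ of $y$. Concavity gives $f(\bar a,b'')\le f(\bar a,\bar b)+Ce$. Using (7) and $f(x,b')\le F_R(x)\le F(x)$, we conclude that

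$$F_R(x^+)\le(1-\eta)F_R(x)+\eta f(\bar a,\bar b)+C\eta(e+\eta+\epsilon).$$

Add the mirror inequality. The terms $f(\bar a,\bar b)$ cancel, as in [7]. Finally, choose $e$ and then $\eta_1$ small. ∎

### A.5 Proof of Theorem 3.1

**Parameters.** Since $\rho^2/(1+\rho^2)<1/d$, we can choose

$$\frac{\rho^2}{1+\rho^2}<\beta<\beta'<\frac1d,\qquad0<\nu<\frac14,\qquad d\beta'<1-2\nu.$$

In particular $\beta<1/2$. Put $\eta'=\eta/(1-2\nu)$. There is $c_0>0$ such that $(1-\eta)(1-\eta')^{-d\beta'}\le e^{-c_0\eta}$ for all small $\eta$. Choose the remaining constants in this order.

1. Take $L,N\ge1$ with $13\nu^{-2}\max\{e^{-c_0L},N^{\beta-\beta'}\}\le1/2$. Put $r=e^{-4(L+1)}$, and let $C$ be given by Lemma A.1(i).
2. Take $\Lambda\ge1$ with $4CN\Lambda^{\beta-1}\le r/2$.
3. Let $\gamma\le1$ be given by Lemma A.1(ii) for $\Lambda$ and $\xi=r/(4L)$. Put $\delta=\gamma/10$.
4. Take $R\ge2\max(N,\Lambda)$ with $8CN(1+R)^\beta(R/2)^{\beta-1}\le\delta r/2$. This is possible because $\beta<1/2$.
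5. Take $\eta_0\le1/4$ so that Lemma A.1(iii) applies with $\xi=\delta r/(2L)$, the inequality defining $c_0$ holds for $\eta\le\eta_0$, and $2C\eta_0^{1-\beta}(1+R)\le\delta r$.

**Frames.** A *frame* at $(x,y)$ consists of origin-symmetric convex bodies $U\subset\mathbb R^m$, $V\subset\mathbb R^n$ and a number $\Gamma>0$. We require the following inequalities, for all $u\in U$ and all $y'$, together with their mirrors:

$$f(x+u,y')\le\Gamma\,(1+\|y'-y\|_V)^\beta,\tag{8}$$

$$f(x,y')\le\delta\Gamma\,(1+\|y'-y\|_V/R)^\beta.\tag{9}$$

A frame exists at every point, since $F$ and $E$ are locally bounded. Its *potential* is

$$\Psi=\frac{\Gamma}{(\operatorname{vol}U\cdot\operatorname{vol}V)^{\beta'}}.$$

We show that within $(L+1)/\eta$ steps the trajectory reaches a point that has a frame of at most half the potential.

**One phase.** Translate the variables and scale $f$ so that $(x_0,y_0)=0$ and $\Gamma=1$. Use the norms of $U$ and $V$ throughout the phase. Put

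$$u_t=\tilde x_t-x_t,\qquad v_t=\tilde y_t-y_t,\qquad\lambda_t=\|u_t\|+\|v_t\|.$$

Let $T$ be the first time with $\eta T\ge L$ or $\eta\sum_{t<T}\lambda_t\ge N$. Then $\|x_t\|,\|y_t\|\le N$ for $t<T$. Write

$$S_x=\eta\sum_{t<T}\|u_t\|,\qquad S_y=\eta\sum_{t<T}\|v_t\|,\qquad\Pi=(1+S_x)(1+S_y).$$

For every $Q\ge1$, we have

$$\eta\sum_{t\le T-2,\ \lambda_t>Q}(1+\lambda_t)^\beta\le2NQ^{\beta-1},\qquad\eta\langle u_{T-1}\rangle^\beta\le\eta^{1-\beta}(1+S_x)^\beta.\tag{10}$$

Let $\theta_t=(1-\eta')^t$, so that $r\le\theta_t\le(1-\eta)^t$ for $t\le T$. Define the Minkowski sums

$$U_0=U,\qquad U_{t+1}=(1-\eta')U_t+\nu\eta'[-u_t,u_t],$$

and define $V_t$ likewise. Then $U_t\supset rU$, and

$$x_{t+1}+U_{t+1}=(1-\eta')(x_t+U_t)+\eta'\{x_t+su_t:1-3\nu\le s\le1-\nu\}.\tag{11}$$

Let $\Gamma_t$ be the least nonnegative number for which $f(x_t+u,y')\le\Gamma_t\langle y'\rangle^\beta$ holds for all $u\in U_t$ and $y'$, together with its mirror. We claim that, for $t<T$,

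$$\Gamma_t\le\theta_t+r,\qquad G_R(x_t,y_t)\le4\delta(1-\eta)^t+\delta r.\tag{12}$$

At $t=0$ this follows from (8) and (9). Suppose it holds up to time $t$. Then (5) holds at $(x_t,y_t)$. Lemma A.1(i) with $s=1/2$ and convexity give

$$f(x_{t+1},y')\le(1-2\eta)f(x_t,y')+2C\eta\langle u_t\rangle^\beta\langle y'\rangle^\beta.\tag{13}$$

If $\lambda_t\le R/2$, both oracle outputs have norm at most $R$. In that case (2) gives

$$G(x_t,y_t)\le2G_R(x_t,y_t)\le10\delta(1-\eta)^t\le\gamma.\tag{14}$$

Consider first $G_R$, which is nonnegative at these iterates. Each step multiplies it by at most $1-\eta$ and adds an error.

- If $\lambda_t\le R/2$, the error is at most $\eta\delta r/(2L)$, by Lemma A.1(iii).
- Otherwise it is at most $4C\eta(1+\lambda_t)^\beta(1+R)^\beta$, by (13) and its mirror.

By (10), the errors of each kind sum to at most $\delta r/2$ over the steps $t\le T-2$.

Next consider $\Gamma_t$. By (11), each step multiplies it by at most $1-\eta'$ and adds an error.

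- If $\lambda_t\le\Lambda$, the error is at most $\eta'r/(4L)$, by (14) and Lemma A.1(ii).
- Otherwise it is at most $C\eta'(1+\lambda_t)^\beta$, by Lemma A.1(i).

Since $\eta'\le2\eta$, the errors of each kind sum to at most $r/2$. This proves (12) by induction.

**The new frame.** Apply (11) and Lemma A.1(i) to the last step, and use (10). For $u\in U_T$, we obtain

$$f(x_T+u,y')\le3\theta_T(1+S_x)^\beta\langle y'\rangle^\beta.\tag{15}$$

Let $t_0<T$ be the last time with $\lambda_{t_0}\le R/2$, or let $t_0=0$ if there is none. By (14) or (9), respectively,

$$f(x_{t_0},y')\le10\delta(1-\eta)^{t_0}(1+\|y'\|/R)^\beta.$$

Iterate (13) from $t_0$ to $T$, using $\langle y'\rangle\le R(1+\|y'\|/R)$. Errors come from at most three sources: the step $t_0$ if $\lambda_{t_0}\le R/2$, the steps $t\le T-2$ with $\lambda_t>R/2$, and the last step. By (10) and the choice of parameters, each source contributes at most $\delta r(1+S_x)^\beta(1+\|y'\|/R)^\beta$. Hence

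$$f(x_T,y')\le13\delta(1-\eta)^T(1+S_x)^\beta(1+\|y'\|/R)^\beta.\tag{16}$$

We have $V_T\subset(1+S_y)V$ and $\|y_T\|\le S_y$. Thus, for $Q\in\{1,R\}$,

$$1+\|y'\|/Q\le(1+S_y)\big(1+\|y'-y_T\|_{V_T}/Q\big).$$

By (15), (16) and their mirrors, $(U_T,V_T,\Gamma^+)$ is a frame at $(x_T,y_T)$, where

$$\Gamma^+=13(1-\eta)^T\Pi^\beta.$$

**Decrease of the potential.** For any convex body $K\supset U$,

$$\operatorname{vol}(K+[-w,w])\ge\operatorname{vol}K+\|w\|_U\operatorname{vol}U.$$

Indeed, the added volume is $2|w|$ times the volume of the projection of $K$ along $w$. Every chord of $U$ in that direction has length at most $2|w|/\|w\|_U$.

Since $U_T\supset\theta_T\big(U+\nu\eta\sum_{t<T}[-u_t,u_t]\big)$, it follows that $\operatorname{vol}U_T\ge\theta_T^m(1+\nu S_x)\operatorname{vol}U$. The mirror bound holds for $V_T$. Therefore

$$\frac{\Psi^+}{\Psi}\le\frac{13(1-\eta)^T\Pi^\beta}{(\theta_T^d\,\nu^2\,\Pi)^{\beta'}}\le13\nu^{-2}e^{-c_0\eta T}\Pi^{\beta-\beta'}\le\frac12.$$

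The last inequality holds because $\eta T\ge L$ or $\Pi\ge N$.

**Convergence.** For $t<T$, both $\langle\tilde x_t\rangle$ and $\langle\tilde y_t\rangle$ are at most $\Pi/\eta$. By (2) and (12),

$$G(x_t,y_t)\le8\Pi^\beta/\eta\le\Gamma^+/(r\eta).\tag{17}$$

Return to the original scaling, in which the final bound of (17) is unchanged. In any frame, (8), its mirror and strong convexity give, for $u\in U$,

$$\mu|u|^2\le f(x+u,y)+f(x-u,y)-2f(x,y)\le4\Gamma.$$

The same bound holds for $V$. Hence $\Psi\ge c_1\Gamma^{1-d\beta'/2}$ for some $c_1>0$ independent of the frame. After $j$ phases, we therefore have $\Gamma=O(2^{-j})$. Each phase has at most $(L+1)/\eta$ steps, so (17) proves the theorem with $c=(\log2)/(L+1)$. ∎

### A.6 Proof of Theorem 3.2

By symmetry, assume $m\le n$. We construct a continuous game on a box, follow one cycle of its dynamics, and then extend the game to the whole space.

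**Moves.** Put $J=2n$. There are $J$ *moves*; the odd ones belong to $x$ and the even ones to $y$. Each move has a direction $e_j$.

- The directions $e_2,e_4,\dots,e_J$ are the coordinate vectors of $\mathbb R^n$, in order.
- The directions $e_1,e_3,\dots,e_{J-1}$ run cyclically through the coordinate vectors of $\mathbb R^m$.

A move is *fresh* if no earlier move uses its coordinate. In the exceptional case $m=1<n$, we instead let the odd directions alternate between $1$ and $-1$, and call only the even moves fresh. In every case there are $d_0$ fresh moves, all even moves are fresh, and $e_j^{\mathrm T}e_{j-2}\le0$ for $j\ge3$.

**Parameters.** Choose $\beta$ slightly larger than $1/d_0$, and $\alpha\ge3$ large, so that

$$\frac{\alpha\beta}{(\alpha-1)(1-\beta)}\le\rho^2,\qquad\sigma:=\frac{d_0\beta-1}{J+1}<\frac\beta3.\tag{18}$$

Put $q=1-\eta$, $\Lambda=8/\eta$, $D=\Lambda^J$ and $p_j=\Lambda^je_j$. Choose an integer $T$ with $q^TD\le1$, and set $M=Dq^{-T}$.

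A number $\tau\in(1/4,1/2)$ will be fixed below. All asymptotic notation refers to one further parameter $\theta\to0$. Define

$$K_0=\theta,\qquad K_j=\begin{cases}\theta^{\sigma-\beta}K_{j-1}&\text{if $j$ is fresh},\\ \theta^\sigma K_{j-1}&\text{otherwise.}\end{cases}$$

Of any two consecutive moves at least one is fresh, and $3\sigma<\beta$. Hence

$$K_i=o(K_j)\quad\text{if }i\le j-2,\ \text{ or if }i=j-1\text{ and $j$ is fresh}.\tag{19}$$

Also $K_J=\theta^{-\sigma}$, $K_j=o(1)$ for odd $j$, and $\theta^2=o(K_j)$ for all $j$.

**The game.** Let $\mathcal Y=[0,D]^n$ and $\mathcal X=[0,D]^m$. In the exceptional case, take $\mathcal X=[-D,D]$.

On the box of the owner of move $j$, put $\psi_j(w)=1-|w-p_j|_\infty/(2D)$. If $j$ is fresh, replace this function by its minimum with $e_j^{\mathrm T}w/\Lambda^j$. Thus $\psi_j$ is concave, takes values in $[0,1]$, and equals $1$ only at $p_j$.

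Write $\zeta$ for the last coordinate of $y$. Each move has an affine *trigger*, a function of the other player's variable:

$$\ell_1(y)=1-\frac\zeta\theta,\qquad\ell_j(x)=\frac{e_{j-1}^{\mathrm T}x}{\eta\Lambda^{j-1}}-\tau\quad(j\text{ even}),\qquad\ell_j(y)=\frac{e_{j-1}^{\mathrm T}y}{\eta\Lambda^{j-1}}-\tau-M\zeta\quad(j\ge3\text{ odd}).$$

A move is *active* if its trigger is positive. On $\mathcal X\times\mathcal Y$, define

$$f_0(x,y)=\sum_{j=1}^J(-1)^jK_j\,(\ell_j)_+^\alpha\,\psi_j^\beta\;-\;\zeta\;+\;\theta^2(|x|^2-|y|^2).$$

This function is continuous, strongly convex in $x$ and strongly concave in $y$. Its best responses on the boxes are therefore unique and continuous. The $j$th summand is $O(K_j)$ uniformly.

Call $-f_0$ the payoff of $x$, and $f_0$ the payoff of $y$. Each summand is nonnegative in its owner's payoff and nonpositive in the other payoff. We use two facts.

**(O1)** *A coordinate of a response, other than $\zeta$, is zero unless a move in that coordinate is active.* Otherwise, setting it to zero would decrease no term of the payoff and would increase the quadratic term.

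**(O2)** *If move $J$ is inactive, the response of $y$ has $\zeta\le\theta$. If also $|x|_\infty\le\theta^{1-\sigma}$, it has $\zeta=0$.* The term $-\zeta$ has slope $-1$, and the even summands are nonincreasing in $\zeta$. The odd summands with $j\ge3$ have slope $o(1)$. The first summand vanishes for $\zeta\ge\theta$ and has slope at most $\alpha K_1\psi_1(x)^\beta/\theta$ elsewhere. When $|x|_\infty\le\theta^{1-\sigma}$, this slope is $O(\theta^{\sigma(1-\beta)})$.

**The cascade.** Start (1) at time $1$ from any point of the compact convex set

$$\mathcal K=\big\{(x,y)\in\mathcal X\times\mathcal Y:\ |(x,y)|_\infty\le M\theta,\quad q^{3/4}\le\zeta/\theta\le q^{1/4}\big\}.$$

All estimates below are uniform on $\mathcal K$. We claim that at each time $t=1,\dots,J$, the two responses are $p_t+o(1)$ and $p_{t-1}+o(1)$, where $p_0=0$.

Assume this for all earlier times. Three properties follow.

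1. *No move $i>t$ has been active at any time up to $t$.* The variable in its trigger has had maximum norm at most $\Lambda^{i-2}+o(1)$. Hence $\ell_i\le1/8-\tau+o(1)<0$.
2. *The coordinate of every fresh move $i\ge t$ is $O(\theta)$ at time $t$.* This follows from the first property, (O1) and (O2). In particular, $\zeta=O(\theta)$.
3. *For $j\in\{t-1,t\}$ with $j\ge1$, the trigger $\ell_j$ is bounded below by a positive constant.* If $j\ge2$, the other player has just taken one or two steps toward $p_{j-1}+o(1)$. It started from a point of maximum norm at most $\Lambda^{j-2}$, so $\ell_j\ge1-1/8-\tau-o(1)$. For $j=1$, use the definition of $\mathcal K$ and (O2).

Fix such a move $j$ and consider its owner's payoff. We check that each term other than the $j$th summand is either uniformly $o(K_j)$, or nonpositive and zero at $p_j$. Terms independent of the owner's variable can be ignored.

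- The summands $i\le j-2$ are $o(K_j)$ by (19), and so is the quadratic term.
- The summand $j-1$ is $o(K_j)$ if $j$ is fresh. Otherwise it vanishes at $p_j$, because $e_{j-2}^{\mathrm T}p_j\le0$.
- The summand $j+1$ is $O(\theta^\sigma K_j)$. If $j+1$ is fresh, this uses the second property, which gives $\psi_{j+1}^\beta=O(\theta^\beta)$.
- The owner's later moves are inactive. The other player's triggers with index $i\ge j+3$ are negative at $p_j$.
- For even $j<J$, the term $-\zeta$ vanishes at $p_j$. For $j=J$, it is $o(K_J)$.

Since $\psi_j$ has its unique maximum at $p_j$, the response is $p_j+o(1)$. At time $1$, the response of $y$ is zero by (O1) and (O2). This proves the claim.

**The return.** At time $J+1$ we have $\zeta=\eta D+o(1)\ge1$. Moreover, $x_{J+1}$ tends to a limit $\bar x$ that is independent of $\tau$ and of the initial point. Fix $\tau$ so that $\ell_J(q^i\bar x)\ne0$ for $0\le i\le T$.

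During the next $T$ steps, $\zeta\ge q^T$, and hence $|(x,y)|_\infty\le D\le M\zeta$. Thus all odd moves are inactive and the response of $x$ is zero. The last coordinate of the response of $y$ has a definite limit at each of these steps. If $\ell_J(q^i\bar x)>0$, that limit is $D$, because the $J$th summand dominates. Otherwise it is zero, by (O2).

At time $t_*=J+1+T$, we therefore have

$$\zeta=\bar\zeta+o(1),\qquad|x|_\infty\le1,\qquad|(x,y)|_\infty\le M\zeta,\tag{20}$$

where $\bar\zeta>0$ is independent of $\theta$ and of the initial point.

From now on, as long as $\zeta\ge\theta$, the two inequalities in (20) imply that no move is active. All response coordinates then vanish, except that the last lies in $[0,\theta]$. Both inequalities are consequently preserved.

At time $t_*+i$, the last response coordinate also vanishes if $q^i\le\theta^{1-\sigma}$. Up to and including the first time at which $\zeta<\theta$, it follows that

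$$0\le q^{-i}\zeta_{t_*+i}-\zeta_{t_*}\le\eta\theta\sum_{l\ge0:\ q^l>\theta^{1-\sigma}}q^{-l-1}\le\frac{\theta^\sigma}q.$$

Choose $\theta=\bar\zeta\,q^{k-1/2}$ for a large integer $k$. Then $\zeta_{t_*+i}>\theta$ for $i<k$, and

$$\zeta_{t_*+k}/\theta=q^{1/2}+o(1).$$

Also $|(x_{t_*+k},y_{t_*+k})|_\infty\le Mq^{1/4}\theta$. Thus $P=t_*+k-1$ steps map $\mathcal K$ into itself, with a uniform margin in its three inequalities involving $\theta$. Fix this $\theta$.

**Extension to the whole space.** Replace each $\psi_j$ by a uniformly close smooth concave function that is positive on its box. This can be done by mollifying its defining formula and adding a small constant.

Restrict $g=\ell_+^\alpha\psi^\beta$ to a line in each variable, with parameter $s$ for $\ell$ and $t$ for $\psi$. Where $\ell>0$,

$$g_{ss}=\alpha(\alpha-1)\ell^{\alpha-2}\ell'^2\psi^\beta,\qquad g_{st}=\alpha\beta\,\ell^{\alpha-1}\ell'\,\psi^{\beta-1}\psi',\qquad-g_{tt}\ge\beta(1-\beta)\ell^\alpha\psi^{\beta-2}\psi'^2.$$

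Elsewhere these derivatives vanish. By (18), each summand satisfies (3). The modified game therefore has the form $\phi+\theta^2(|x|^2-|y|^2)$, where $\phi$ is $C^2$, convex–concave and satisfies (3) near $\mathcal X\times\mathcal Y$.

Choose smooth cutoffs $\chi_1(x),\chi_2(y)\in[0,1]$ that equal $1$ near the respective boxes. Let their product be compactly supported in the region where $\phi$ has these properties.

We also need a smooth convex penalty $\pi_1\ge0$ with bounded Hessian. Its zero set should be a convex body in the interior of $\mathcal X$, close to $\mathcal X$. Its Hessian should be uniformly positive definite outside $\mathcal X$.

To construct it, mollify the squared distance to a slightly smaller box, add a small multiple of $|x|^2$, and subtract a small constant. Compose the result with a smooth convex function that vanishes exactly on $(-\infty,0]$ and is affine on $[1,\infty)$. Construct $\pi_2$ for $\mathcal Y$ in the same way, and put

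$$f=\chi_1(x)\chi_2(y)\,\phi+\theta^2(|x|^2-|y|^2)+A\pi_1(x)-A\pi_2(y).$$

The block $H_{x,y}$ is bounded independently of $A$. For $x\in\mathcal X$, we have $H_{x,x}\succeq2\theta^2I$. For $x\notin\mathcal X$, the smallest eigenvalue of $H_{x,x}$ tends to infinity uniformly as $A\to\infty$. The mirror statements hold for $-H_{y,y}$.

Thus (3) holds outside $\mathcal X\times\mathcal Y$ for large $A$. It holds inside because it is preserved under sums. So $f\in\mathcal F_\rho(m,n)$, and its Hessian is bounded.

As $A\to\infty$, the responses of $f$ to points of the boxes converge uniformly to the responses of the modified game constrained to the zero sets of the penalties. In particular, they eventually lie in the boxes. By compactness and uniqueness, they are arbitrarily close to the responses of $f_0$ if the preceding approximations are fine enough.

The $P$-fold update for $f$ therefore still maps $\mathcal K$ continuously into itself. Brouwer's theorem gives a periodic point. Its orbit is nonconstant, since $\zeta<\theta$ at time $1$ and $\zeta>1$ at time $J+1$. ∎
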